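# Exact standardization of weakly interacting Gibbs and local Pauli–Lindblad noise, with decoders from logarithmically many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interaction graph of local Pauli noise on $n$ qubits can be found from $O(\log n)$ experiments. A description accurate to $\epsilon$ in diamond distance costs $\Omega(n/\epsilon^2)$, even without correlations. We show that tasks which need a known noise model can avoid this cost, for two classes of noise on graphs of bounded degree: Gibbs Pauli channels with weak interactions, and Pauli–Lindblad channels with bounded rates.

Our protocol outputs an explicit channel $\mathcal R$ and $T$ random Pauli frames. With high probability, $\mathcal R$ exceeds the unknown noise by an error rate of at most $\delta$ per qubit, and $T$ uses of the unknown channel followed by the frames equal, on average over the frames, *exactly* $T$ uses of $\mathcal R$. For fixed $\delta$ this takes $O(T+\log n)$ experiments, which is optimal. The protocol uses single-qubit Cliffords and tolerates unknown state preparation and measurement errors of finite range. It also learns the graph if the edges have a minimum strength. The frames can be applied in software. For any stabilizer code exposed once to such noise, $O(\log n)$ experiments therefore give a decoder whose expected failure probability is at most that of the optimal, fully informed decoder for slightly stronger noise. For bounded-degree detector error models, $O(\log n)$ unlabelled syndrome records suffice.

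## I. Introduction

Noise is characterized so that a model can stand in for the device when one designs a decoder, predicts a logical error rate or mitigates errors. Randomized compiling [1] makes Pauli channels the natural models, and locality makes them learnable. Flammia and Wallman [2] learned Pauli channels whose errors form a Markov random field on a known graph from $O(n^2\log n/\epsilon^2)$ experiments. Rouzé and Stilck França [3] showed that the graph, and each local parameter to constant precision, can be learned from $O(\log n)$ experiments, robustly against state preparation and measurement (SPAM) errors. Related methods learn sparse Pauli–Lindblad models [4] and local Lindbladians [5], or work from syndrome data [6–8].

The logarithmic cost does not carry over to global statements. Small errors in $\Theta(n)$ parameters accumulate, and the diamond-norm guarantee of [3] takes polynomially many experiments. This is unavoidable for any estimator. Moreover, an additive error $\epsilon$ says nothing about a logical failure probability far below $\epsilon$. Decoders with imperfect priors have been studied numerically [9], and through replica arguments and bounds for matching decoders [10]. We know of no guarantee from $o(n)$ samples that holds for arbitrary codes up to their optimal threshold.

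We obtain such a guarantee by adjusting the noise to fit the model. We call this task *standardization*. Suppose that a qubit flips at an unknown rate $\lambda$, and that we know a slightly larger rate $\lambda^*$. Extra flips at rate $\lambda^*-\lambda$ would make the noise exactly known. We cannot compute this rate, but a Bernoulli factory [11, 12] can sample the extra flips exactly from a few observations of the qubit.

On $n$ qubits the extra errors need the right *joint* law, although they all come from the same $O(\log n)$ experiments. This is the main difficulty, because Gibbs noise is in general correlated at all distances. We solve it with a recursive procedure that extracts exactly independent local coins from correlated experiments. Each coin cancels its dependence on earlier coins by occasionally calling for further coins.

The result is Theorem 6. It covers weakly interacting Gibbs noise and Pauli–Lindblad noise with bounded rates, on bounded-degree graphs and under finite-range SPAM. It converts $T$ uses of the unknown channel into $T$ uses of a known, slightly noisier channel with $O(T+\log n)$ experiments. This is optimal, whereas learning $T$ uses to accuracy $\epsilon$ takes $\Omega(nT/\epsilon^2)$ (Proposition 9). The conversion is exact on average over the frames, so it preserves arbitrarily small failure probabilities. Corollaries 7 and 8 apply it to decoding.

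Inserting Paulis to reshape noise is an established idea. In noise tailoring [13] their distribution is computed from an estimated model, and so it inherits the error of the estimate. Closest in spirit is the work of Xie et al. [14], who obtain unbiased error mitigation from an error sampler based on Bell states. Our protocol uses no ancillas and no quasi-probabilities, and it produces a known physical channel. That unobserved independent fluctuations of error rates act only through their mean is noted in [10]. Our treatment of analytic functions follows Nacu and Peres [12], and the recursion is inspired by the perfect sampler of Anand and Jerrum [15] for spin systems with known parameters.

## II. Preliminaries

Let $\mathbb P_n\simeq(\mathbb Z_2^2)^n$ be the group of Pauli strings modulo phases, written additively with identity $0$. Let $\mathbb P_A$ be the subgroup supported in $A\subseteq[n]$. We write $x_A$ for the restriction of $x$ to $A$, padded with zeros when needed. Put $\chi_Q(x)=1$ if $Q$ and $x$ commute and $\chi_Q(x)=-1$ otherwise. Let $\mathcal U_x$ denote conjugation by $x$. A Pauli channel and its eigenvalues are

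$$\mathcal P=\sum_x\mu(x)\,\mathcal U_x,\qquad \alpha_Q=\sum_x\mu(x)\chi_Q(x).$$

For real $\nu_j$, the map $\exp\sum_j\nu_j(\mathcal U_{x_j}-\mathrm{id})$ has eigenvalues $\exp\sum_j\nu_j(\chi_Q(x_j)-1)$. If all $\nu_j\ge0$, it applies the error $\sum_jN_jx_j$, where the $N_j$ are independent Poisson variables with means $\nu_j$. A *sign* is a $\pm1$-valued random variable.

Let $G$ be a graph on the qubits with degree at most $D$, where $D\ge1$. Let $N[v]$ consist of $v$ and its neighbors. At most $(3D)^m$ connected sets of size $m$ contain a given vertex [16]. With $\omega(A):=(6D)^{-|A|}$, and summing over connected sets, we get

$$\sum_{A\ni v}\omega(A)\le1,\qquad\sum_{A\ni v}|A|\,\omega(A)\le2.\tag{1}$$

**Noise.** We assume that $\mathcal P$ belongs to one of two classes.

**(G) Weakly interacting Gibbs noise.** Here

$$\mu(x)\propto\prod_v\pi_v(x_v)\prod_he^{\theta^h(x_h)}.$$

The $\pi_v$ are probability distributions, $h$ runs over the cliques of $G$ with at least two vertices, and $\theta^h(x_h)=0$ whenever $x_v=0$ for some $v\in h$. Every Markov field of full support on $G$ has this form. We require:

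- (a) $\pi_v\ge p_{\min}>0$ and $|\theta^h|\le\beta$.
- (b) $\hat\pi_v(Q):=\sum_{x_v}\pi_v(x_v)\chi_Q(x_v)\ge\alpha_{\min}>0$ for all $Q\in\mathbb P_v$.
- (c) $\|e^{\theta^h}-1\|_\Delta\le\eta$, where $\Delta:=2^D$, the norm is that of $L^\Delta(\bigotimes_v\pi_v)$, and $\eta:=\frac12(3200D^22^\Delta/\alpha_{\min})^{-(D+1)}$.

Condition (c) holds if $e^\beta-1\le\eta$. It also holds for any $\beta$ when errors are rare enough, namely if $e^\beta p^{2/\Delta}\le\eta$ with $p=\max_v(1-\pi_v(0))$.

**(L) Local Pauli–Lindblad noise.** Here

$$\mathcal P=\exp\sum_{x\in\mathcal M}\lambda_x(\mathcal U_x-\mathrm{id}),\qquad0\le\lambda_x\le\beta.$$

The set $\mathcal M$ is a given list of distinct nonzero strings supported on cliques, by default all of them. No smallness of $\beta$ is required.

**Experiments.** We use a simplified version of the circuits in [3]. Choose a basis $B\in\{X,Y,Z\}^n$ and $k\in\{0,1\}$. Prepare the product eigenstate of $B$ with uniformly random signs $y_v^{\rm in}$. Apply in turn an unknown channel $\Phi_1$, a uniformly random Pauli string $U$, the channel $\mathcal P^k$ and an unknown channel $\Phi_2$. Measure in the basis $B$, with outcomes $y_v^{\rm out}$.

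The *record* is $y_v:=y_v^{\rm in}y_v^{\rm out}\chi_{B_v}(U_v)$. For $Q=B_S$, put $y_Q:=\prod_{v\in S}y_v$. Different experiments are independent. As in [3], the SPAM channels $\Phi_1,\Phi_2$ do not depend on our choices.

**Proposition 1** (see Appendix A). *We have $\mathbb E\,y_Q=C_Q\alpha_Q^k$, where $C_Q:=4^{-n}\operatorname{tr}(Q\Phi_1(Q))\operatorname{tr}(Q\Phi_2(Q))$. A record with $k=1$ is distributed as $(y_v\chi_{B_v}(x_v))_v$, where $y$ is a record with $k=0$ and $x\sim\mu$ is independent of it.*

We make two assumptions on SPAM.

- (S1) $|C_Q|\ge C_{\rm SPAM}>0$ whenever $Q$ has weight at most $2D+1$.
- (S2) $C_{Q+Q'}=C_QC_{Q'}$ whenever the supports of $Q$ and $Q'$ are at distance more than $d_0$ in $G$, where $d_0\ge1$.

Condition (S2) holds if $\Phi_1,\Phi_2$ are constant-depth circuits of arbitrary channels on the vertices and edges of $G$. It is not needed in [3], but Section VII shows that it cannot be dropped here.

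The graph $G$ is either given or satisfies the following analogue of the non-degeneracy assumption in [3].

- (E) Every edge lies in a clique with $\max|\theta^h|\ge\theta_{\min}>0$ in class (G), or in the support of a string with $\lambda_x\ge\theta_{\min}$ in class (L).

The protocol knows the class and the bounds $D,\beta,p_{\min},\alpha_{\min},C_{\rm SPAM},d_0,\theta_{\min}$. *Constants* depend only on these.

**The margin.** A *jump* is a pair $j=(A_j,x_j)$. In class (G) we take all pairs with $A_j$ connected and $0\ne x_j\in\mathbb P_{A_j}$. In class (L) we take the pairs $(\operatorname{supp}x,x)$ with $x\in\mathcal M$. For $\delta\in(0,1/2]$, set

$$r_j:=\delta\,(24D)^{-|A_j|},\qquad\mathcal W_\delta:=\exp\sum_jr_j(\mathcal U_{x_j}-\mathrm{id}).$$

By (1),

$$\sum_{j:\,A_j\ni v}r_j\le\delta.\tag{2}$$

Thus $\mathcal W_\delta$ affects each qubit with probability at most $\delta$. It bounds the noise that we will add. In class (L) it simply raises each rate by at most $\delta$.

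## III. Learning the structure and local coordinates

The first stage needs only coarse information. Structure learning in this setting is due to [3]. We include a short proof for our normalization, using a test of Bresler, Mossel and Sly [17].

**Lemma 2.** *Assume (S1), and that $G$ is given or satisfies (E). For $\varepsilon,\zeta\in(0,1/2]$, polynomial time and $O(\varepsilon^{-2}\log(n/\zeta))$ experiments suffice to find, with probability at least $1-\zeta$, the graph $G$ and an $\varepsilon$-approximation of every $C_Q\alpha_Q^k$ with $k\in\{0,1\}$ and $Q$ of weight at most $2D+1$.*

*Proof.* Take $B$ uniformly at random. For $Q$ of weight $w$, use the estimator that equals $3^wy_Q$ if $B$ agrees with $Q$ on its support, and $0$ otherwise. Hoeffding's inequality and a union bound give the approximations. By (S1), they determine the $\alpha_Q$, and hence the marginals on $2D+1$ qubits, to any desired constant precision.

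In class (L), these eigenvalues are bounded below by a positive constant. For single-qubit Paulis $Q$ at $v$ and $Q'$ at $w\neq v$,

$$\log\frac{\alpha_{Q+Q'}}{\alpha_Q\alpha_{Q'}}=4\sum_{x:\ \chi_Q(x)=\chi_{Q'}(x)=-1}\lambda_x.$$

This vanishes for a non-edge. For an edge, it is at least $4\theta_{\min}$ for some $Q,Q'$.

In class (G), these marginals are bounded below by a positive constant, by (a). Fix $v$. For $S\not\ni v$, consider the log-odds

$$\log\frac{\mu_{v\cup S}(x_v,x_S)}{\mu_{v\cup S}(0,x_S)}.$$

The *influence* of $w\in S$ is the largest change in this quantity caused by changing $x_w$ alone. Suppose that $S$ contains all neighbors of $v$. Then non-neighbors have influence zero. A neighbor $w$ has influence at least $2^{-D}\theta_{\min}$, because Möbius inversion writes each value of $\theta^h$, for $h\ni v,w$, as a signed sum of $2^{|h|-2}$ such changes.

Accept a set $S_1$ of size at most $D$ if, for every $S_2$ of size at most $D$, all elements of $S_1$ have estimated influence at least $2^{-D-1}\theta_{\min}$ in $S_1\cup S_2$. The true neighborhood is accepted. A set containing a non-neighbor is rejected when $S_2$ is the true neighborhood. Hence the neighborhood is the largest accepted set. ∎

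We next introduce coordinates that can be sampled. An *index* is a triple $i=(v,Q,k)$ with $0\ne Q\in\mathbb P_{N[v]}$ and $k\in\{0,1\}$. We say that $i$ is *at* $v$. There are at most $s:=2\cdot4^{D+1}$ indices at each vertex. Put $\kappa:=\eta$ in class (G) and $\kappa:=1$ in class (L), and define

$$u_i:=\tfrac\kappa2\,C_Q\alpha_Q^k\in[-\tfrac12,\tfrac12].$$

In an experiment with the right $k$ and a basis agreeing with $Q$, the *raw sign* of $i$ is $y_Q$ times an independent sign of mean $\kappa$. Its mean is $2u_i$. The damping by $\kappa$ ensures that conditioning on raw signs perturbs $\mu$ only weakly.

A function of complex variables $z=(z_i)$ is *$A$-local* if it is holomorphic, is real at real points, and depends only on the indices at vertices of $A$.

**Proposition 3** (see Appendix B). *Assume (G) or (L), together with (S1) and (S2). There are constants $K\ge1$ and $\rho_0\in(0,1]$ for which the following holds on the polydisc $\mathbb D:=\{z:\|z-u\|_\infty<2\rho_0\}$. All functions below are given by explicit formulas that do not involve $u$.*

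1. *For each jump there is an $A_j$-local function $\lambda_j$ with $|\lambda_j|\le K(48D)^{-|A_j|}$, and*
$$\mathcal P=\exp\sum_j\lambda_j(u)(\mathcal U_{x_j}-\mathrm{id}).$$

2. *Let $L\ge d_0+3$. Let $b_0,\dots,b_m$ be the raw signs, in one experiment, of indices $i_0,\dots,i_m$ at vertices $v_0,\dots,v_m$ with pairwise distances at least $L$. For every possible value of $(b_1,\dots,b_m)$,*
$$\mathbb E[b_0\mid b_1,\dots,b_m]=2u_{i_0}+\sum_{A\ni v_0\ \mathrm{connected}}e_A(u).\tag{3}$$
*The function $e_A$ may depend on these indices and values. It is $A$-local, satisfies $|e_A|\le K(48D)^{-|A|}$, and vanishes if $|A|<L$.*

The rates $\lambda_j(u)$ may be negative in class (G).

## IV. Extracting independent coins from correlated experiments

Given independent signs with means $u_i$, we can sample a sign whose mean is a bounded local function of $u$. The next lemma does this and tracks the cost.

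**Lemma 4** (see Appendix C). *For $\rho\in(0,1]$ there are $\varepsilon=\Theta(\rho)$ with $\varepsilon<\rho$, and $\gamma\in[(\rho/2)^{O(1)},1/2]$, with the following property. Let $\hat u$ be known, with entries in $[-\frac12,\frac12]$ and $\|\hat u-u\|_\infty\le\varepsilon$. Let $f$ be $A$-local with $|f|\le2^{-|A|}$ on $\{z:\|z-\hat u\|_\infty<\rho\}$. There is a procedure* Factory$(f,A)$ *that requests signs for indices at vertices of $A$ and behaves as follows.*

*Suppose that, conditionally on the past, each request for an index $i$ at $v$ returns a sign of mean $u_i$ and incurs a cost $Y\ge0$ with $\mathbb Ee^Y\le1+a_v$. Suppose also that $a(A):=\sum_{v\in A}a_v\le\gamma/4$. Then the procedure halts almost surely, returns a sign of mean $f(u)$, and has a total cost satisfying*

$$\mathbb E\,e^{Y_{\rm tot}}\le1+4a(A)/\gamma.\tag{4}$$

Fix $\rho:=\delta\rho_0/(4K)$, and take $\varepsilon,\gamma$ from Lemma 4. Call the first stage *good* if it finds $G$ and an estimate $\hat u$ as in that lemma. We condition on a good outcome from now on. The polydisc of radius $\rho_0$ around $\hat u$ then lies in $\mathbb D$. Set

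$$q:=\gamma/32,\qquad\xi:=\log(1+\gamma/8).$$

Let $L$ be the least integer with $L\ge d_0+3$ and $K4^{-L}\le2q$. Then $L=O(\log(1/\delta))$.

Color the indices so that distinct indices of one color have the same $k$ and are at distance at least $L$. Greedy coloring uses at most $s(D+1)^L=\delta^{-O(1)}$ colors. For each color, fix a basis agreeing with all of its strings $Q$, and consider a sequence of fresh experiments in that setting.

Each index thus has a sequence of raw signs, which we *open* in order. An experiment is performed when it is first needed. The procedure sees nothing of the data except the opened signs.

> **Algorithm 1: Coin$(i)$, for an index $i$ at $v$**
>
> Let $b$ be the first unopened raw sign of $i$. Let $e_A$ be the functions in (3) for $b$, given the signs opened so far in the same experiment. Do exactly one of the following.
>
> 1. With probability $1/2$, open $b$ and return it.
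> 2. With probability $q\,\omega(A)$ for each connected $A\ni v$, return Factory$\big(-e_A/(2q\,\omega(A)),A\big)$. Answer its requests by recursive calls to Coin.
> 3. With the remaining probability, return a uniform sign.

The probabilities are valid by (1). The function in step 2 is fixed before the recursive calls are made. It is zero if $|A|<L$. Otherwise it is bounded by $K8^{-|A|}/(2q)\le2^{-|A|}$, so Lemma 4 applies to it.

**Theorem 5.** *Under the assumptions of Proposition 3, and after a good first stage, the following holds conditionally on any history.* Coin$(i)$ *halts almost surely and returns a sign of mean exactly $u_i$. Moreover, for each vertex $w$ there are numbers $a_v\ge0$, independent of the history, with $\sum_va_v\le\gamma/4$ and the following property. If $Y_w$ counts the calls at $w$ generated by one call at $v$, including that call itself, then $\mathbb Ee^{\xi Y_w}\le1+a_v$.*

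In particular, successive outputs behave as independent coins, even when the indices are chosen adaptively.

*Proof.* A history consists of the procedure's own random choices and the values of the opened signs. Which sign is opened next is determined by the history, and experiments are independent. The conditional mean of $b$ given the history is therefore the one in (3).

To avoid circularity, we truncate the recursion. Let $\mathrm{Coin}_0(i)$ return a fresh ideal sign of mean $u_i$, independent of the data. Let $\mathrm{Coin}_{d+1}$ be Algorithm 1 with its recursive calls answered by $\mathrm{Coin}_d$. These procedures are used only in the analysis.

Fix $w$. Let $a_v^{(d)}$ be the supremum of $\mathbb Ee^{\xi Y_w}-1$ for $\mathrm{Coin}_d$, over indices at $v$ and over histories. Put $S_d:=\sum_va_v^{(d)}$. We prove by induction that $\mathrm{Coin}_d$ halts, has the right mean, and satisfies $S_d\le\gamma/4$. This holds for $d=0$, where $S_0=\gamma/8$.

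Assume it for $d$. By Lemma 4, $\mathrm{Coin}_{d+1}(i)$ halts and has mean

$$\frac12\Big(2u_i+\sum_Ae_A(u)\Big)-\sum_Aq\,\omega(A)\,\frac{e_A(u)}{2q\,\omega(A)}=u_i.$$

By (4),

$$1+a_v^{(d+1)}\le e^{\xi\mathbf 1[v=w]}\Big(1+\frac{4q}\gamma\sum_{A\ni v}\omega(A)\,a^{(d)}(A)\Big).$$

Exchanging sums and using (1) gives

$$\sum_v\sum_{A\ni v}\omega(A)\,a^{(d)}(A)=\sum_{v'}a_{v'}^{(d)}\sum_{A\ni v'}|A|\,\omega(A)\le2S_d.$$

Since $e^\xi\le2$, we obtain

$$S_{d+1}\le\frac\gamma8+\frac{16q}\gamma S_d=\frac\gamma8+\frac{S_d}2\le\frac\gamma4.$$

This completes the induction.

Summing over $w$, the expected total number of calls made by $\mathrm{Coin}_d$ is at most $n\gamma/(4\xi)$, uniformly in $d$. Couple Coin and $\mathrm{Coin}_d$ so that they agree until a call at depth $d$ occurs. Reaching that depth takes at least $d$ calls, so it has probability at most $n\gamma/(4\xi d)$. Letting $d\to\infty$ shows that Coin halts almost surely and has mean $u_i$. Fatou's lemma gives the moment bound with $a_v:=\liminf_da_v^{(d)}$. ∎

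## V. Standardizing the channel

The reference channel is the estimated model with half of the margin added:

$$\mathcal R:=\exp\sum_j\Big(\lambda_j(\hat u)+\frac{r_j}2\Big)(\mathcal U_{x_j}-\mathrm{id}).$$

In class (L), this is a Pauli–Lindblad channel on the list $\mathcal M$. In class (G), it equals $\mathcal W_{\delta/2}\circ\widehat{\mathcal P}$, where $\widehat{\mathcal P}$ is the Gibbs channel whose parameters are computed from $\hat u$ in Appendix B. In both cases it is described by $G$ and $O(n)$ numbers.

> **Algorithm 2: Frame**
>
> 1. For each jump $j$, draw an independent Poisson$(r_j)$ number of proposals.
> 2. For each proposal of $j$, run Factory$(f_j,A_j)$ with $f_j(z):=2(\lambda_j(\hat u)-\lambda_j(z))/r_j$. Answer its requests with Coin. Accept the proposal if the result is $+1$.
> 3. Let $N_j$ count the accepted proposals of $j$. Return these counts and $F:=\sum_jN_jx_j$.

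The second stage runs Algorithm 2 $T$ times, sharing one pool of experiments.

**Theorem 6.** *Let $\mathcal P$ be in class (G) or (L). Assume (S1) and (S2), and that $G$ is given or satisfies (E). There is a constant $c$ such that the following holds for all $\delta,\zeta\in(0,1/2]$ and $T\ge1$. The first stage is good with probability at least $1-\zeta$. Conditionally on any good outcome, which fixes $\mathcal R$:*

1. *$\mathcal R=\mathcal N\circ\mathcal P$, where $\mathcal N=\exp\sum_j\nu_j(\mathcal U_{x_j}-\mathrm{id})$ and $0\le\nu_j\le r_j$.*

2. *The second stage halts almost surely. Its counts, over all jumps and all $T$ runs, are independent Poisson variables with means $\nu_j$. Hence its frames satisfy*
$$\mathbb E\bigotimes_{t=1}^T(\mathcal U_{F_t}\circ\mathcal P)=\mathcal R^{\otimes T}.\tag{5}$$

3. *With probability at least $1-\zeta$, the two stages together use at most*
$$\delta^{-c}\big(T+\log(n/\zeta)\big)$$
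*experiments and $\operatorname{poly}(n,T,1/\delta,1/\zeta)$ classical operations.*

Classical operations include exact real arithmetic, $\exp$, $\log$, and sampling with known probabilities.

*Proof.* The first stage is Lemma 2, with the estimates clipped to $[-\frac12,\frac12]$. By the Schwarz lemma on complex lines through $\hat u$, for $\|z-\hat u\|_\infty<\rho$ we have

$$|\lambda_j(z)-\lambda_j(\hat u)|\le2K(48D)^{-|A_j|}\frac\rho{\rho_0}=\frac{r_j}2\,2^{-|A_j|}.$$

Thus $|f_j|\le2^{-|A_j|}$. By Lemma 4 and Theorem 5, each proposal of $j$ is accepted with conditional probability $(1+f_j(u))/2$, whatever happened before. By Poisson thinning, the counts are independent Poisson variables with means

$$\nu_j=\frac{r_j}2+\lambda_j(\hat u)-\lambda_j(u)\in[0,r_j].$$

The unknown term cancels in $\nu_j+\lambda_j(u)$. Part 1 of Proposition 3 now gives the first two claims.

Let $Y_w$ be the total number of calls at $w$ in the second stage. Condition on the proposals, apply (4) to each in turn, and then average over their Poisson numbers. With the $a_v$ of Theorem 5 and with (2),

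$$\mathbb Ee^{\xi Y_w}\le\exp\Big(T\sum_jr_j\frac{4a(A_j)}\gamma\Big)\le\exp\Big(\frac{4T\delta}\gamma\sum_va_v\Big)\le e^{\delta T}.\tag{6}$$

So with probability at least $1-\zeta/2$,

$$\max_wY_w\le\frac{\delta T+\log(2n/\zeta)}\xi.$$

Each color needs at most $\max_wY_w$ experiments. Both $1/\xi$ and the number of colors are $\delta^{-O(1)}$, which gives the stated bound. The running time is bounded in Appendix D. ∎

As in randomized compiling, (5) is an average over the frames. It implies that any circuit with $T$ uses of $\mathcal P$, each followed by its frame, has exactly the statistics of the same circuit with $\mathcal R$. The circuit may be adaptive and may use ancillas. For example, probabilistic error cancellation [4] with the known inverse $\mathcal R^{-1}$ and fresh frames has no bias from model error.

## VI. Decoding under unknown noise

Consider a stabilizer code or Clifford circuit in which $\mathcal P$ acts $T$ times. An error $x\in\mathbb P_n^T$ has a syndrome $\sigma(x)$ and a logical effect $\ell(x)$, both linear in $x$. We assume nothing else about these maps. For a decoder $\mathsf D$, put

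$$\operatorname{fail}(\mathsf D,\mathcal P):=\Pr_{x\sim\mu^{\otimes T}}[\mathsf D(\sigma(x))\ne\ell(x)],\qquad\operatorname{opt}(\mathcal P):=\min_{\mathsf D}\operatorname{fail}(\mathsf D,\mathcal P).$$

Given frames $F=(F_1,\dots,F_T)$, define

$$\mathsf D_F(\sigma_0):=\mathsf D(\sigma_0+\sigma(F))+\ell(F).$$

This decoder only shifts its input and output by fixed strings. No noise is added to the device.

**Corollary 7.** *In the setting of Theorem 6, condition on a good first stage. For every decoder $\mathsf D$, which may depend on $\mathcal R$ but not on the frames,*

$$\mathbb E_F\operatorname{fail}(\mathsf D_F,\mathcal P)=\operatorname{fail}(\mathsf D,\mathcal R).\tag{7}$$

*If $\mathsf D$ is optimal for $\mathcal R$, this is at most $\operatorname{opt}(\mathcal W_\delta\circ\mathcal P)$. With probability at least $1-3\zeta$ overall, $\delta^{-c}(T+\log(n/\zeta))$ experiments therefore yield one fixed decoder with*

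$$\operatorname{fail}(\mathsf D_F,\mathcal P)\le\zeta^{-1}\operatorname{opt}(\mathcal W_\delta\circ\mathcal P).$$

*Proof.* By linearity, $\mathsf D_F$ fails on $x$ exactly when $\mathsf D$ fails on $x+F$. Hence (5) gives (7). The same argument shows that composing with any Pauli channel cannot decrease $\operatorname{opt}$. Composing $\mathcal R$ with the channel of rates $r_j-\nu_j\ge0$ gives $\mathcal W_\delta\circ\mathcal P$, so $\operatorname{opt}(\mathcal R)\le\operatorname{opt}(\mathcal W_\delta\circ\mathcal P)$. The last claim follows from Markov's inequality and a union bound. ∎

The calibration does not depend on the code, and $\mathsf D_F$ can be reused for all later runs of the circuit. It is efficient whenever $\mathsf D$ is. The right side of (7) involves only known objects. An offline bound on it therefore bounds the expected logical error rate of the device, however small that rate is.

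Circuit-level noise often cannot be queried in isolation. It is usually described by a *detector error model*. There are $n$ detectors and a list of independent fault mechanisms. Mechanism $j$ occurs with probability $(1-e^{-2\lambda_j})/2$. It flips a known set of detectors and has a known logical effect.

**Corollary 8.** *Suppose that the mechanisms flip distinct nonempty sets of detectors, that each detector shares a mechanism with at most $D$ others, and that the unknown rates lie in $[0,\beta]$. There is a procedure that sees only independent syndrome records and returns a decoder. Conditionally on an event of probability at least $1-\zeta$, the expected failure probability of this decoder is at most the optimal failure probability at the rates $\lambda_j+\delta$. With probability at least $1-2\zeta$, the procedure uses at most $\delta^{-c}\log(n/\zeta)$ records.*

*Proof.* Regard each detector as a qubit, and mechanism $j$ as the string of $X$'s on its detectors. The syndrome distribution is then that of a channel in class (L). One syndrome record simulates one experiment with $\Phi_1=\Phi_2=\mathrm{id}$.

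Apply Theorem 6 with $T=1$. It returns a count for each mechanism, so we know both the syndrome and the logical effect of the frame. Adding these counts to the real faults gives independent mechanisms with known rates in $[\lambda_j,\lambda_j+\delta]$. Now argue as in Corollary 7. ∎

Consider a family of such models with rates $t\lambda_j$, where all $\lambda_j\ge\lambda_{\min}>0$. Let $t_c$ be the threshold of the optimal decoder that knows every rate. For $t<t_c$, take $\delta<(t_c-t)\lambda_{\min}$ and $\zeta=1/n$. The failure probability of the learned decoder then tends to zero in probability. Thus $O(\log n)$ unlabelled records suffice at every fixed point below the optimal threshold, even when the rates vary across space and time within the circuit.

## VII. Bounding the number of experiments from below

The following bounds hold for products of single-qubit depolarizing channels with eigenvalues $\alpha_v\in[\frac12,\frac34]$. These channels lie in both of our classes. We allow arbitrary adaptive protocols with ancillas and without SPAM.

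Call an output law for $(\mathcal R,F_1,\dots,F_T)$ *ideal* if two conditions hold. First, the weight-one eigenvalues of $\mathcal R$ are within $1/16$ of those of $\mathcal P$. Second, given $\mathcal R$, the frames are independent and satisfy $\mathbb E\,\mathcal U_{F_t}\circ\mathcal P=\mathcal R$. For $\delta\le1/32$, the protocol of Theorem 6, stopped at its stated budget, is within $2\zeta$ of an ideal law in total variation.

**Proposition 9.** *For this family of channels:*

1. *A protocol whose output law is always within $1/10$ of an ideal law needs $\Omega(T+\log n)$ queries.*
2. *For large $n$ and small $\epsilon$, finding $\widehat{\mathcal P}$ with $\|\widehat{\mathcal P}^{\otimes T}-\mathcal P^{\otimes T}\|_\diamond\le\epsilon$ with probability $2/3$ needs $\Omega(nT/\epsilon^2)$ queries.*

*Proof.* A query can be simulated from one sample of $\mu$. So the output of an $N$-query protocol is a randomized function of $N$ samples.

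For part 1, draw the $\alpha_v$ independently and uniformly from $\{\frac12,\frac34\}$. Then $\mathcal R$ identifies all of them with probability at least $9/10$. Under either value, a given qubit shows no error in any sample with probability at least $(5/8)^N$. The best success probability is therefore at most $(1-\frac12(5/8)^N)^n$, which forces $N=\Omega(\log n)$.

Next let $Q=Z_1$, and let $\alpha_Q^{\mathcal R}\ge7/16$ be the corresponding eigenvalue of $\mathcal R$. Under an ideal law, $T^{-1}\sum_t\chi_Q(F_t)/\alpha_Q^{\mathcal R}$ has mean $1/\alpha_1$ and variance at most $6/T$. So the protocol estimates $1/\alpha_1$ to within $8/\sqrt T$ with probability at least $4/5$. For large $T$, it then distinguishes two values of $1/\alpha_1$ at distance $17/\sqrt T$. Their relative entropy per sample is $O(1/T)$, so $N=\Omega(T)$.

Part 2 is a standard packing argument. Take $2^{\Omega(n)}$ vectors with entries $\alpha_v=\frac58\pm g$ and pairwise Hamming distance at least $n/4$. For any two, at least $n/8$ entries differ in the same direction. Counting errors on those qubits shows that the $T$-fold products are at total variation distance $\Omega(\min\{1,g\sqrt{nT}\})$. If $g$ is a large enough multiple of $\epsilon/\sqrt{nT}$, the learner identifies the vector. The relative entropy per sample is $O(ng^2)$, so Fano's inequality gives $N=\Omega(g^{-2})$. ∎

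*Remark (necessity of a locality condition on SPAM).* Let all $\alpha_v=e^{-\lambda}$ and $\Phi_2=\mathrm{id}$. Let $\Phi_1$ depolarize every qubit with a common random eigenvalue $e^{-g}$, where $g$ has density $2\sin^2(\pi g)$ on $[0,1]$. Then (S1) holds.

A record is a randomized function of $g+k\lambda$. The square root of the density is Lipschitz, so the squared Hellinger distance per experiment between $\lambda$ and $\lambda'$ is $O((\lambda-\lambda')^2)$. On the empty graph, a frame satisfying parts 1 and 2 of Theorem 6 has independent coordinates. Averaging the estimator from the proof above over qubits then determines $\lambda$ to $O(n^{-1/2})$. Without (S2), such a frame therefore needs $\Omega(n)$ of our experiments.

Our results require the noise to lie exactly in class (G) or (L), and the constants are far from optimized. They do not cover the strongly interacting Gibbs channels that [3] can learn. Whether $O(\log n)$ experiments give near-optimal decoders for those channels remains open.

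## Appendix A: SPAM robust records

*Proof of Proposition 1.* The computation follows [3]. Let $Q=B_S$. Averaging the input state against $\prod_{v\in S}y_v^{\rm in}$ gives $2^{-n}Q$. For any matrix $M$,

$$\mathbb E_U\,\chi_Q(U)\,UMU=2^{-n}\operatorname{tr}(QM)\,Q.$$

After $\Phi_1$, the random Pauli and $\mathcal P^k$, the weighted average of the state is thus $4^{-n}\operatorname{tr}(Q\Phi_1(Q))\,\alpha_Q^k\,Q$. Applying $\Phi_2$ and measuring $Q$ gives the first claim. The two laws in the second claim have the same Fourier coefficients, so they coincide. ∎

## Appendix B: Cluster expansion of the rates and conditional means

We use two published results.

*Finner's inequality* [18]. If each coordinate of a product probability space enters at most $\Delta$ of the functions $g_t$, then $\mathbb E\prod_t|g_t|\le\prod_t\|g_t\|_\Delta$.

*The Kotecký–Preiss theorem* [19], in the following special case. Give the connected sets $\Gamma$ complex weights with $\sum_{\Gamma\ni v}|w(\Gamma)|(48eD)^{|\Gamma|}\le1$ for every $v$. Let $\Xi$ be the sum of $\prod w(\Gamma)$ over families of pairwise disjoint sets. Then $\Xi\ne0$ and $\log\Xi=\sum_{\mathcal C}\Psi(\mathcal C)$, where $\mathcal C$ runs over families that are connected under overlap. The term $\Psi(\mathcal C)$ depends only on the weights in $\mathcal C$, and

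$$\sum_{\mathcal C:\ v\in\bigcup\mathcal C}|\Psi(\mathcal C)|\,(48D)^{\sum_{\Gamma\in\mathcal C}|\Gamma|}\le1.$$

The branch of the logarithm is obtained by scaling the weights up from zero.

**Lemma 10.** *Let $\tilde\pi_v:\mathbb P_v\to\mathbb C$ sum to $1$ and satisfy $|\tilde\pi_v|\le(4/\alpha_{\min})\pi_v$. Let $g_t$ be complex functions on $\mathbb P_{S_t}$ with $\|g_t\|_\Delta\le2\eta$. Assume that each $S_t$ is connected and has at most $D+1$ vertices, and that each vertex lies in at most $\Delta$ of the $S_t$. Then*

$$\Xi:=\sum_x\prod_v\tilde\pi_v(x_v)\prod_t(1+g_t(x))=\exp\sum_{A\ \mathrm{connected}}\varphi_A,\qquad|\varphi_A|\le(48D)^{-|A|}.$$

*The term $\varphi_A$ depends only on the $\tilde\pi_v$ with $v\in A$ and the $g_t$ with $S_t\subseteq A$. It is holomorphic in these data, and real when they are real.*

*Proof.* Expand the product over $t$, and split each subset of terms into components connected under overlap. Since each $\tilde\pi_v$ sums to $1$, the sum over $x$ factorizes over the components. This puts $\Xi$ in the form above, where $w(\Gamma)$ collects the components with union $\Gamma$.

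There are at most $2^{\Delta|\Gamma|}$ such components, and each has at least $|\Gamma|/(D+1)$ terms. By Finner's inequality,

$$|w(\Gamma)|\le\Big(2^\Delta\,\frac4{\alpha_{\min}}\,(2\eta)^{1/(D+1)}\Big)^{|\Gamma|}=(800D^2)^{-|\Gamma|}.$$

Since $48e/800<1/6$, the Kotecký–Preiss condition follows from (1). Let $\varphi_A$ be the sum of $\Psi(\mathcal C)$ over the families with union $A$. The bound and the locality follow. Möbius inversion gives

$$\varphi_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\log\Xi_{A'},\tag{8}$$

where $\Xi_{A'}$ keeps only the terms with $S_t\subseteq A'$. Each $\Xi_{A'}$ stays nonzero as the weights are scaled. Hence (8) is holomorphic, and it is real for real data. ∎

*Proof of Proposition 3.* Put $\alpha_{v,Q}(z):=z_{v,Q,1}/z_{v,Q,0}$ for $Q\ne0$, and $\alpha_{v,0}:=1$. At $z=u$ this equals $\alpha_Q$, and the denominator has modulus at least $\kappa C_{\rm SPAM}/2$.

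In part 2, write $i_l=(v_l,Q_l,k)$. The supports of the $Q_l$ are at distance more than $d_0$ from each other. If $k=0$, then (S2) shows that all joint moments of the $b_l$ factorize. The $b_l$ are then independent, and we take $e_A=0$. If $k=1$, Proposition 1 gives the representation

$$b_l=b_l'\,\chi_{Q_l}(x),\tag{9}$$

where the $b'_l$ are independent signs with means $2u_{v_l,Q_l,0}$, and $x\sim\mu$ is independent of them.

*Class (L).* For $x\in\mathcal M$, let $v$ be the first vertex of its support. For the corresponding jump, define

$$\lambda_j(z):=4^{-|N[v]|}\sum_{Q\in\mathbb P_{N[v]}}\chi_Q(x)\log\alpha_{v,Q}(z).$$

At $z=u$, this is the total rate of the strings in $\mathcal M$ that restrict to $x$ on $N[v]$. Such a string acts on $v$ and is supported on a clique, so it equals $x$. Thus $\lambda_j(u)=\lambda_x$.

The eigenvalues involved are bounded below by a positive constant, and $|A_j|\le D+1$. Part 1 follows for suitable $\rho_0$ and $K$. No string in $\mathcal M$ meets the supports of two different $Q_l$. So the $b_l$ are independent, and part 2 holds with $e_A=0$.

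*Class (G).* For $x\in\mathbb P_{N[v]}$, define

$$m_v(x;z):=4^{-|N[v]|}\sum_{Q\in\mathbb P_{N[v]}}\chi_Q(x)\,\alpha_{v,Q}(z).$$

At $z=u$, this is the marginal of $\mu$ on $N[v]$. With $v(h)$ the first vertex of $h$, set

$$\pi_v(x_v;z):=\frac{m_v(x_v;z)}{\sum_{x'\in\mathbb P_v}m_v(x';z)},\qquad\theta^h(x_h;z):=\sum_{S\subseteq h}(-1)^{|h\setminus S|}\log m_{v(h)}(x_S;z).$$

For $v\in S\subseteq N[v]$, the Markov property gives

$$\frac{m_v(x_S;u)}{m_v(x_{S\setminus v};u)}=\frac{\mu(x_S)}{\mu(x_{S\setminus v})}.$$

By Möbius inversion, the two formulas therefore return the true parameters at $z=u$.

At $z=u$, all denominators and all arguments of logarithms are bounded away from zero by constants. So we can choose a constant $\rho_0$ such that the formulas are holomorphic on $\mathbb D$ and satisfy

$$|\pi_v(\cdot\,;z)-\pi_v|\le\frac{\pi_v}2,\quad|\hat\pi_v(\cdot\,;z)-\hat\pi_v|\le\frac{\alpha_{\min}}2,\quad|e^{\theta^h(\cdot\,;z)}-e^{\theta^h}|\le\eta,\quad|z_{v,Q,0}|\le\eta.$$

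For part 1, fix $Q\in\mathbb P_n$. Apply Lemma 10 with

$$\tilde\pi_v=\frac{\pi_v(\cdot\,;z)\,\chi_{Q_v}}{\hat\pi_v(Q_v;z)},\qquad g_h=e^{\theta^h(\cdot\,;z)}-1,$$

and call the resulting terms $\varphi_A^Q$. Define $\psi_A(Q):=\varphi_A^Q-\varphi_A^0$, adding $\log\hat\pi_v(Q_v;z)$ when $A=\{v\}$. Then $\psi_A$ depends on $Q$ only through $Q_A$ and vanishes at $Q=0$. It is $A$-local in $z$ and bounded by $K(48D)^{-|A|}$ for a constant $K\ge2$.

For real $z\in\mathbb D$, the Gibbs channel with parameters $\pi(z),\theta(z)$ has eigenvalues $\exp\sum_A\psi_A(Q)$. Put

$$\lambda_{(A,x)}(z):=4^{-|A|}\sum_{Q\in\mathbb P_A}\chi_Q(x)\,\psi_A(Q).$$

Fourier inversion and $\psi_A(0)=0$ give

$$\psi_A(Q)=\sum_{0\ne x\in\mathbb P_A}\lambda_{(A,x)}(z)\,(\chi_Q(x)-1).$$

Taking $z=u$ proves part 1. Taking $z=\hat u$ identifies the channel $\widehat{\mathcal P}$ of Section V.

For part 2 with $k=1$, (9) shows that the law of $x$ given $b_1,\dots,b_m$ is proportional to

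$$\mu(x)\prod_{l\ge1}\big(1+2b_l\,u_{v_l,Q_l,0}\,\chi_{Q_l}(x)\big).$$

Apply Lemma 10 with $\tilde\pi_v=\pi_v(\cdot\,;z)$, the terms $g_h$, and the additional terms

$$g_l=2b_l\,z_{v_l,Q_l,0}\,\chi_{Q_l}\quad(l\ge1),\qquad g_0=\tau\chi_{Q_0}\quad(|\tau|\le2\eta).$$

We assign $g_l$ to the set $N[v_l]$. These sets are disjoint, and a vertex lies in at most $2^D-1$ cliques $h$, so the hypotheses hold. Call the resulting terms $\varphi_A$. Let $\varphi_A'$ be the terms obtained without $g_1,\dots,g_m$. At $z=u$ and $\tau=0$,

$$\mathbb E[\chi_{Q_0}(x)\mid b_1,\dots,b_m]=\sum_A\partial_\tau\varphi_A,\qquad\alpha_{Q_0}=\sum_A\partial_\tau\varphi_A'.$$

By (9), equation (3) therefore holds with

$$e_A(z):=2z_{v_0,Q_0,0}\;\partial_\tau(\varphi_A-\varphi_A')\big|_{\tau=0}.$$

This vanishes unless $A$ contains $v_0$ and some other $v_l$. Since $A$ is connected, that forces $|A|\ge L$. The function is $A$-local, and Cauchy's estimate in $\tau$ gives $|e_A|\le2(48D)^{-|A|}$. ∎

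## Appendix C: Bernoulli factories for local functions

The cost of a request may be correlated with the sign it returns. The next lemma handles this.

**Lemma 11.** *Consider a procedure that halts almost surely when given independent signs from sources $i$ with means in $[-\frac12,\frac12]$. Let $\tau_i$ be its number of requests to source $i$. Suppose instead that each request is answered with the same conditional mean given the past, at a cost $Y\ge0$ with $\mathbb E[e^Y\mid\text{past}]\le1+a_i$. Then the transcript has the same law, and*

$$\mathbb Ee^{Y_{\rm tot}}\le\mathbb E\prod_i(1+4a_i)^{\tau_i}.$$

*Proof.* The first claim is the chain rule. Each answer $b$ has conditional probability $p_b\ge1/4$, so

$$\mathbb E\big[e^Y\mathbf 1_{\{\text{answer}=b\}}\mid\text{past}\big]\le p_b+a_i\le p_b(1+4a_i).$$

Multiply these bounds along each halting transcript, and sum over transcripts. ∎

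Nacu and Peres [12, Theorem 1] give an explicit procedure that turns $p$-coins into a $2p$-coin for $p\in[0,7/16]$. Its number of tosses has exponential tails, uniformly in $p$. Such tails persist under composition and are uniform on closed sets [12, Propositions 14 and 21].

For $p\in[\frac38,\frac58]$, mixing with a known coin, doubling and complementing implement

$$p\to\tfrac12(p+\tfrac14)\to p+\tfrac14\to\tfrac34-p\to\tfrac32-2p\to2p-\tfrac12.$$

This doubles the mean of a sign whenever that mean has modulus at most $1/4$. The number $\tau$ of inputs satisfies $\mathbb Ee^{c_1\tau}\le2$ for an absolute constant $c_1\in(0,1]$.

Iterating $d$ times multiplies the mean by $2^d$, provided that the result has modulus at most $1/2$. We claim that the number of inputs then satisfies

$$\mathbb Ee^{\gamma_d\tau}\le2,\qquad\gamma_d:=\tfrac12(c_1/4)^d.\tag{10}$$

This is clear for $d=0$. If it holds for $d$, Jensen's inequality gives $\mathbb Ee^{\gamma_{d+1}\tau}\le2^{c_1/4}\le1+c_1/4$ for the $d$-fold procedure. Applying Lemma 11 to the outermost doubling proves it for $d+1$.

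*Proof of Lemma 4.* Let $t:=1/(2s)$. Choose $M=2^d$ with $2/(t\rho)\le M<4/(t\rho)$. Set $\varepsilon:=1/M$ and $\gamma:=\gamma_d$.

An equal mixture of a requested sign and a known sign of mean $-\hat u_i$ has mean $(u_i-\hat u_i)/2$. Amplifying it gives a sign of mean $w_i:=M(u_i-\hat u_i)/2\in[-\frac12,\frac12]$. Expand

$$f(z)=\sum_{\mathbf m}f_{\mathbf m}\prod_i\big(M(z_i-\hat u_i)/2\big)^{m_i},$$

where $i$ runs over the indices at vertices of $A$. Cauchy's estimate gives $|f_{\mathbf m}|\le2^{-|A|}t^{|\mathbf m|}$.

Draw the $m_i$ independently with $\Pr[m_i=k]=(1-t)t^k$. Since $(1-t)^s\ge1/2$, we have $\Pr[\mathbf m]\ge|f_{\mathbf m}|$. Return the product of a known sign of mean $f_{\mathbf m}/\Pr[\mathbf m]$ and, for each $i$, of $m_i$ fresh amplified signs. With independent inputs, the result has mean $\sum_{\mathbf m}f_{\mathbf m}\prod_iw_i^{m_i}=f(u)$.

With independent inputs, the numbers $\tau_v$ of requests at the different vertices are independent. By (10),

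$$\mathbb Ee^{\gamma\tau_v}\le(\mathbb E\,2^{m_i})^s=\Big(1+\frac1{2s-2}\Big)^s\le2.$$

Now suppose that the requests are answered as in the statement. By Lemma 11 the output has the same law. Lemma 11 and Jensen's inequality give

$$\mathbb Ee^{Y_{\rm tot}}\le\prod_{v\in A}\mathbb Ee^{4a_v\tau_v}\le2^{4a(A)/\gamma}\le1+4a(A)/\gamma.$$

The last two steps use $4a(A)/\gamma\le1$. ∎

## Appendix D: Running time

The protocol never lists all connected sets. To draw $A\ni v$ with probability $\omega(A)$, draw a size $m\ge1$ with probability $2^{-m}$ and a uniform number in $\{1,\dots,(3D)^m\}$. Take the connected set of size $m$ through $v$ with that number, if there is one.

To generate the proposals, make Poisson$(\delta)$ such draws at each $v$, and choose $x\in\mathbb P_A$ uniformly. Keep $(A,x)$ if it is a jump and $v$ is the first vertex of $A$. This gives rate exactly $r_j$.

A call to Factory needs a single Taylor coefficient $f_{\mathbf m}$. We compute it from (8) and the other formulas of Appendix B, using power series truncated to degree $m_i$ in each variable $i$ and to degree one in $\tau$. These series have at most $2^{|\mathbf m|+1}$ monomials, so the cost is $e^{O(|A|+|\mathbf m|)}\operatorname{poly}(n)$. A run of the Nacu–Peres procedure can be carried out by enumeration, in time exponential in its number of tosses.

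By (6), the expected number of calls to Coin is at most $n\delta T/\xi$. Each amplified sign takes $M^{O(1)}$ doublings in expectation. So the expected number of subroutine invocations is $\operatorname{poly}(n,T,1/\delta)$.

In each invocation, the relevant size ($m$, $|A|+|\mathbf m|$, or the number of tosses) has exponential tails with a constant rate. With probability at least $1-\zeta/2$, there are therefore $\operatorname{poly}(n,T,1/\delta,1/\zeta)$ invocations, each of size $O(\log(nT/(\delta\zeta)))$. This gives the running time in Theorem 6.
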